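\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\St}{\mathrm{St}_p(\R^n)}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\proj}{\mathrm{Proj}_{\mathcal{T}}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{\textbf{A Short Convergence Proof for Damped Subspace Splitting\\ in Constrained Density Functional Theory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained density functional theory leads to optimization problems on the Stiefel manifold with extra quadratic constraints. Su, Hu, Liu, and Hu recently introduced a damped splitting method, DASSP, for these problems. They proved that its iterates have accumulation points, all of which are approximate KKT points, by constructing a monotone surrogate sequence. We give a shorter, self-contained proof that needs no monotone sequence. The damped multiplier is a fixed multiple of the constraint residual, up to an error whose $\ell^2$ norm is controlled by that of the primal steps. One summation of the primal descent inequality then shows both that the iterates are bounded and that the steps vanish. The argument gives the full theorem, with weaker parameter restrictions and without its explicit dimension factors.
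\end{abstract}

\section{Introduction}\label{sec:intro}

Constrained density functional theory (CDFT) models charge transfer and related phenomena by minimizing the Kohn--Sham energy while prescribing some weighted integrals of the electron density \cite{kaduk}. After discretization, the problem reads
\begin{equation}\label{eq:problem}
\min_{X\in\St}~f(XX^\top)\quad\text{s.t.}\quad \Tr(X^\top W_jX)=b_j,\quad j=1,\ldots,m,
\end{equation}
where $1\le p<n$, $\St:=\{X\in\R^{n\times p}:X^\top X=I_p\}$, the matrices $W_j$ are symmetric, and $b_j\in\R$. We assume throughout that \eqref{eq:problem} is feasible. A feasible $X$ is a Karush--Kuhn--Tucker (KKT) point if, for some $\mu\in\R^m$ and some symmetric $\Sigma$,
\begin{equation}\label{eq:kkt}
F(X,\mu)X=X\Sigma,\qquad\text{where}\quad F(X,\mu):=\nabla f(XX^\top)+\sum_{j=1}^m\mu_jW_j.
\end{equation}

Su, Hu, Liu, and Hu \cite{su} solve \eqref{eq:problem} by the damped subspace splitting algorithm (DASSP), a variant of the alternating direction method of multipliers (ADMM). Their main result \cite[Theorem 3.1]{su} asserts that accumulation points exist and bounds their KKT residuals. Its proof, the only one we know of, goes through seven lemmas and a corollary. Most of the work is caused by the dual step, which may increase the augmented Lagrangian. Two correction terms are added to obtain a monotone surrogate sequence. A lower bound for this sequence is deduced indirectly from its partial sums, and a further recursion bounds the multipliers.

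\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We reprove this theorem without estimating the change of the Lagrangian in the dual step. Instead, we regard DASSP as a perturbed descent method for an ordinary quadratic penalty function. The triangle inequality in $\ell^2$ bounds the perturbation (Lemma \ref{lem:error}), and the Cauchy--Schwarz inequality absorbs it (Lemma \ref{lem:bounded}). These two steps replace Lemmas 3.3--3.7 and Corollary 3.1 of \cite{su}, and they involve no weights to be tuned.
\item The proof yields a slightly stronger statement at no extra cost. The admissible range of the dual stepsize is at least four times as long, and the dimension factors disappear from the hypotheses and from the stationarity bound.
\end{itemize}

\noindent\textbf{Literature review related to damped dual updates.}
For linearly constrained nonconvex problems, damped multipliers were studied by Hajinezhad and Hong \cite{hajinezhad}, Yang et al.\ \cite{yang}, Kong and Monteiro \cite{kong}, and Zhou et al.\ \cite{zhou}, all by means of potential functions. The closest to \cite{su} is \cite{kong}, which has the same dual update and a potential of the same form. The factor $(1-\delta)(2-\delta)/\delta^2$ in our stepsize condition also appears there. It is known that the damped multiplier is a discounted sum of residuals \cite{yang}, and that its update is an ascent step for a Tikhonov-regularized Lagrangian \cite[Remark 1]{zhou}. Maximizing such a Lagrangian over the multiplier gives a quadratic penalty function.

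Comparing the dual variable with its best response is an idea from the analysis of gradient descent ascent; see Lin, Jin, and Jordan \cite{lin} and Chen et al.\ \cite{chen}. Absorbing errors only after summation is a classical device for gradient methods with delays \cite[Section 7.5]{bertsekas}. Our contribution is to show that these ideas reduce the analysis of DASSP to a short computation, valid on the whole parameter range of \cite{su}. The primal descent estimate and the final passage to the limit follow the same lines as in \cite{su}, and we prove both in full. In the former we use the curvature inequality of Vu and Lei \cite[Lemma 4.2]{vu}, whose proof we include.

\medskip
\noindent\textbf{Organization.}
Section \ref{sec:algorithm} recalls the algorithm, and Section \ref{sec:analysis} contains the entire proof. Section \ref{sec:examples} gives two examples on the scope of the theorem, and Section \ref{sec:conclusions} concludes.

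\medskip
\noindent\textbf{Notation.}
The space $\Sym^n$ consists of the real symmetric matrices of order $n$, with eigenvalues ordered as $\lambda_1\ge\cdots\ge\lambda_n$. The symbols $\inner{\cdot,\cdot}$ and $\norm{\cdot}$ always mean the Frobenius inner product and norm. We use two textbook facts. \emph{Ky Fan's principle} \cite{fan} states that $\max_{X\in\St}\inner{B,XX^\top}=\lambda_1(B)+\cdots+\lambda_p(B)$ for $B\in\Sym^n$. Also, a function $g$ with $\ell$-Lipschitz gradient satisfies
\begin{equation}\label{eq:taylor}
\bigl|g(V)-g(U)-\inner{\nabla g(U),V-U}\bigr|\le\frac{\ell}{2}\norm{V-U}^2.
\end{equation}

\section{Algorithmic framework}\label{sec:algorithm}

The method recalled in this section is that of \cite{su}. Let
\[
\calY:=\{Y\in\Sym^n:\inner{W_j,Y}=b_j,~j=1,\ldots,m\},\qquad
\mathcal{T}:=\mathrm{span}\{W_1,\ldots,W_m\}^\perp\subseteq\Sym^n,
\]
and let $\proj$ be the orthogonal projection onto $\mathcal{T}$. Problem \eqref{eq:problem} is equivalent to minimizing $f(Y)$ over $(X,Y)\in\St\times\calY$ subject to $Y=XX^\top$. For a penalty parameter $\beta>0$ and a damping parameter $\delta\in(0,1)$, put
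\[
\calL(X,Y,\Lambda):=f(Y)+(1-\delta)\inner{\Lambda,Y-XX^\top}+\frac{\beta}{2}\norm{Y-XX^\top}^2.
\]
DASSP starts from $\Lambda^{(0)}\in\Sym^n$ and $Y^{(0)}\in\calY$, the latter obtained by projection if necessary. Given $\eta,\tau>0$, it performs the three updates below for $k=0,1,\ldots$. We abbreviate
\[
P^{(k)}:=X^{(k)}(X^{(k)})^\top,\qquad R^{(k)}:=Y^{(k)}-P^{(k)}\qquad(k\ge1).
\]

\noindent\textbf{$X$-update.}
Since $\norm{XX^\top}^2=p$ on $\St$, we have there
\begin{equation}\label{eq:X}
\calL(X,Y^{(k)},\Lambda^{(k)})=\mathrm{const}-\beta\inner{A^{(k)},XX^\top},\qquad
A^{(k)}:=Y^{(k)}+\frac{1-\delta}{\beta}\Lambda^{(k)}.
\end{equation}
The iterate $X^{(k+1)}$ minimizes this function over $\St$. Thus $P^{(k+1)}$ projects onto an invariant subspace of $A^{(k)}$ belonging to its $p$ largest eigenvalues. In particular, $P^{(k+1)}$ commutes with $A^{(k)}$.

\medskip
\noindent\textbf{$Y$-update.}
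A projected gradient step on $\calL(X^{(k+1)},\cdot,\Lambda^{(k)})$ gives
\begin{equation}\label{eq:Y}
Y^{(k+1)}:=Y^{(k)}-\eta\,\proj\bigl(\nabla f(Y^{(k)})+\beta(A^{(k)}-P^{(k+1)})\bigr)\in\calY.
\end{equation}

\noindent\textbf{$\Lambda$-update.}
The multiplier is shrunk and then moved along the new residual:
\begin{equation}\label{eq:Lambda}
\Lambda^{(k+1)}:=(1-\delta)\Lambda^{(k)}+\tau\beta R^{(k+1)}.
\end{equation}

\section{Convergence analysis}\label{sec:analysis}

We work under the following hypotheses.

\begin{assumption}\label{asp}
The damping parameter $\delta$ lies in $(0,1)$, and:
\begin{enumerate}[label={\rm(A\arabic*)}]
\item $f$ is differentiable on $\Sym^n$, and $\nabla f$ is $L$-Lipschitz for some $L>0$;
\item there is a $\gamma>0$ with $\lambda_p(A^{(k)})-\lambda_{p+1}(A^{(k)})\ge\gamma$ for all $k$;
\item $\beta\ge L$;
\item $0<\eta<2/(\beta+L)$;
\item $\tau>0$ is so small that
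\[
\theta:=\frac{(1-\delta)(2-\delta)}{\delta^2}\,\tau\beta\;<\;\sigma:=\min\Bigl\{\frac1\eta-\frac{\beta+L}{2},\,\frac{\beta\gamma}{2}\Bigr\}.
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:weaker}
Assumption 3.1 of \cite{su} consists of (A1), (A2), (A4), the bound $\beta>2(L+1)$, and
\[
0<\tau<\frac{\delta}{2c}\min\Bigl\{\frac1\beta\Bigl(\frac1\eta-\frac{\beta+L}{2}\Bigr),\frac{\gamma}{n}\Bigr\}
\quad\text{with}\quad c>\frac{2(1-\delta)(2-\delta)}{\delta}.
\]
As $n\ge2$, the last condition gives $\tau\beta<\delta\sigma/(2c)$, whence $\theta<\sigma/4$. The hypotheses of \cite{su} therefore imply ours.
\end{remark}

We begin with the two primal updates, whose size we measure by
\[
s_k:=\norm{P^{(k+1)}-P^{(k)}}^2+\norm{Y^{(k+1)}-Y^{(k)}}^2\qquad(k\ge1).
\]

\begin{lemma}\label{lem:primal}
Under Assumption \ref{asp}, for all $k\ge1$,
\[
\calL(X^{(k+1)},Y^{(k+1)},\Lambda^{(k)})-\calL(X^{(k)},Y^{(k)},\Lambda^{(k)})\le-\sigma s_k.
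\]
\end{lemma}

\begin{proof}
Subtracting $\gamma P^{(k+1)}$ from $A^{(k)}$ lowers its $p$ largest eigenvalues by $\gamma$ and leaves the others unchanged. By (A2), the lowered eigenvalues are still the $p$ largest. Ky Fan's principle thus gives $\inner{A^{(k)}-\gamma P^{(k+1)},P^{(k+1)}-P^{(k)}}\ge0$. Since $\norm{P^{(k+1)}}=\norm{P^{(k)}}$, this says
\[
\inner{A^{(k)},P^{(k+1)}-P^{(k)}}\ge\frac\gamma2\norm{P^{(k+1)}-P^{(k)}}^2.
\]
By \eqref{eq:X}, the $X$-update lowers $\calL$ by at least $\frac{\beta\gamma}{2}\norm{P^{(k+1)}-P^{(k)}}^2$.

The function $g:=\calL(X^{(k+1)},\cdot,\Lambda^{(k)})$ has a $(\beta+L)$-Lipschitz gradient, and \eqref{eq:Y} gives $\inner{\nabla g(Y^{(k)}),Y^{(k+1)}-Y^{(k)}}=-\frac1\eta\norm{Y^{(k+1)}-Y^{(k)}}^2$. By \eqref{eq:taylor}, the $Y$-update lowers $\calL$ by at least $(\frac1\eta-\frac{\beta+L}{2})\norm{Y^{(k+1)}-Y^{(k)}}^2$. Adding the two decreases proves the claim.
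\end{proof}

Next we eliminate the multiplier. A fixed point of \eqref{eq:Lambda} satisfies $(1-\delta)\Lambda=\alpha R$, where $\alpha:=\tau\beta(1-\delta)/\delta>0$. We therefore define the error $E^{(k)}$, along with the residual increment $D^{(k)}$, by
\begin{equation}\label{eq:E}
(1-\delta)\Lambda^{(k)}=\alpha R^{(k)}-E^{(k)},\qquad D^{(k)}:=R^{(k+1)}-R^{(k)}\qquad(k\ge0).
\end{equation}
The algorithm does not involve $R^{(0)}$, so we are free to set $R^{(0)}:=(1-\delta)\Lambda^{(0)}/\alpha$, which makes $E^{(0)}=0$. Write
\[
e_K:=\Bigl(\sum_{k=0}^K\norm{E^{(k)}}^2\Bigr)^{1/2},\qquad
d_K:=\Bigl(\sum_{k=0}^K\norm{D^{(k)}}^2\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:error}
For all $K\ge0$, we have $e_K\le\frac{1-\delta}{\delta}\,\alpha\,d_K$.
\end{lemma}

\begin{proof}
Multiplied by $1-\delta$, the update \eqref{eq:Lambda} becomes
\[
\alpha R^{(k+1)}-E^{(k+1)}=(1-\delta)(\alpha R^{(k)}-E^{(k)})+\delta\alpha R^{(k+1)},
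\]
that is, $E^{(k+1)}=(1-\delta)(E^{(k)}+\alpha D^{(k)})$. Since $E^{(0)}=0$, the triangle inequality in $\ell^2$ yields $e_K\le e_{K+1}\le(1-\delta)(e_K+\alpha d_K)$. Now solve for $e_K$.
\end{proof}

Inserting \eqref{eq:E} into Lemma \ref{lem:primal} brings out the quadratic penalty values
\[
Q_k:=f(Y^{(k)})+\frac{\beta+\alpha}{2}\norm{R^{(k)}}^2\qquad(k\ge1).
\]
We only need to bound them from above.

\begin{lemma}\label{lem:bounded}
Under Assumption \ref{asp}, the sequence $\{R^{(k)}\}$ is bounded, $s_k\to0$, and $E^{(k)}\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:E}, the left-hand side in Lemma \ref{lem:primal} equals
\[
f(Y^{(k+1)})-f(Y^{(k)})+\frac\beta2\bigl(\norm{R^{(k+1)}}^2-\norm{R^{(k)}}^2\bigr)+\inner{\alpha R^{(k)}-E^{(k)},D^{(k)}}.
\]
As $2\inner{R^{(k)},D^{(k)}}=\norm{R^{(k+1)}}^2-\norm{R^{(k)}}^2-\norm{D^{(k)}}^2$, that lemma reads
\[
Q_{k+1}-Q_k+\sigma s_k\le\inner{E^{(k)},D^{(k)}}+\frac\alpha2\norm{D^{(k)}}^2.
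\]
Sum over $k=1,\ldots,K$, and apply the Cauchy--Schwarz inequality and Lemma \ref{lem:error}:
\[
Q_{K+1}-Q_1+\sigma\sum_{k=1}^Ks_k\le e_Kd_K+\frac\alpha2d_K^2\le\alpha\Bigl(\frac{1-\delta}{\delta}+\frac12\Bigr)d_K^2=\frac\theta2d_K^2.
\]
For $k\ge1$, the matrix $D^{(k)}$ is the difference of the two primal steps, so $\norm{D^{(k)}}^2\le2s_k$. Hence
\begin{equation}\label{eq:key}
Q_{K+1}+(\sigma-\theta)\sum_{k=1}^Ks_k\le Q_1+\frac\theta2\norm{D^{(0)}}^2\qquad\text{for all }K\ge1.
\end{equation}

Let $M$ bound $|f|$ and $\norm{\nabla f}$ on the compact set $\{XX^\top:X\in\St\}$. Applying \eqref{eq:taylor} to $f$ at $P^{(k)}$ and using $\beta\ge L$, we get
\[
Q_k\ge\frac\alpha2\norm{R^{(k)}}^2-M\norm{R^{(k)}}-M.
\]
This quadratic in $\norm{R^{(k)}}$ is coercive and bounded below. Since $\sigma>\theta$, inequality \eqref{eq:key} forces $\{R^{(k)}\}$ to be bounded and $\sum_ks_k$ to be finite. Then $\{d_K\}$ is bounded, and so is $\{e_K\}$ by Lemma \ref{lem:error}. In particular, $s_k\to0$ and $E^{(k)}\to0$.
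\end{proof}

It remains to pass to the limit in the updates.

\begin{theorem}\label{thm:main}
Under Assumption \ref{asp}, the DASSP sequence $\{(X^{(k)},Y^{(k)},\Lambda^{(k)})\}$ is bounded and hence has an accumulation point. Every accumulation point $(X^\star,Y^\star,\Lambda^\star)$ has $X^\star\in\St$ and admits $\Sigma^\star\in\Sym^p$ and $\mu^\star\in\R^m$ with
\begin{align*}
\norm{F(X^\star,\mu^\star)X^\star-X^\star\Sigma^\star}&\le\frac{L\norm{\Lambda^\star}}{\tau\beta}\,\delta,\\
\max_{1\le j\le m}\bigl|\Tr(X^{\star\top}W_jX^\star)-b_j\bigr|&\le\frac{\norm{\Lambda^\star}}{\tau\beta}\max_{1\le j\le m}\norm{W_j}\,\delta.
\end{align*}
\end{theorem}

\begin{proof}
The manifold $\St$ is compact. Lemma \ref{lem:bounded} bounds $Y^{(k)}=P^{(k)}+R^{(k)}$ and, through \eqref{eq:E}, also $\Lambda^{(k)}$.

Take a subsequence converging to $(X^\star,Y^\star,\Lambda^\star)\in\St\times\calY\times\Sym^n$, and put $P^\star:=X^\star X^{\star\top}$ and $R^\star:=Y^\star-P^\star$. From $E^{(k)}\to0$ we obtain
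\begin{equation}\label{eq:Rstar}
(1-\delta)\Lambda^\star=\alpha R^\star,\qquad\text{that is,}\qquad R^\star=\frac{\delta}{\tau\beta}\Lambda^\star.
\end{equation}
Since $s_k\to0$, along the subsequence we have $Y^{(k+1)}\to Y^\star$ and $P^{(k+1)}\to P^\star$, and therefore $\beta(A^{(k)}-P^{(k+1)})\to(\beta+\alpha)R^\star$. As $A^{(k)}-P^{(k+1)}$ commutes with $P^{(k+1)}$, the matrix $R^\star$ commutes with $P^\star$. Thus $(I_n-P^\star)R^\star X^\star=0$. Moreover, the limit of \eqref{eq:Y} is
\begin{equation}\label{eq:Ystar}
\proj\bigl(\nabla f(Y^\star)+(\beta+\alpha)R^\star\bigr)=0,
\end{equation}
so $\nabla f(Y^\star)+(\beta+\alpha)R^\star=-\sum_j\mu_j^\star W_j$ for some $\mu^\star\in\R^m$. With $\Sigma^\star:=X^{\star\top}F(X^\star,\mu^\star)X^\star$, it follows that
\begin{align*}
F(X^\star,\mu^\star)X^\star-X^\star\Sigma^\star
&=(I_n-P^\star)\bigl(\nabla f(P^\star)-\nabla f(Y^\star)-(\beta+\alpha)R^\star\bigr)X^\star\\
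&=(I_n-P^\star)\bigl(\nabla f(P^\star)-\nabla f(Y^\star)\bigr)X^\star.
\end{align*}
The outer factors have spectral norm one, so this matrix has norm at most $L\norm{R^\star}$. Finally, $Y^\star\in\calY$ gives
\[
\bigl|\Tr(X^{\star\top}W_jX^\star)-b_j\bigr|=|\inner{W_j,R^\star}|\le\norm{W_j}\,\norm{R^\star}.
\]
Both estimates now follow from \eqref{eq:Rstar}.
\end{proof}

The feasibility bound is that of \cite[Theorem 3.1]{su}, and the stationarity bound there is ours multiplied by $\sqrt{p(n-p)}\ge1$. In view of Remark \ref{rem:weaker}, Theorem \ref{thm:main} contains that theorem.

\begin{remark}
The two proofs are related as follows. By \eqref{eq:Lambda} and \eqref{eq:E}, we have $\Lambda^{(k)}-\Lambda^{(k-1)}=\delta E^{(k)}/(1-\delta)^2$. Completing a square then shows that the surrogate in \cite[Eq.~(3.6)]{su} equals
\[
Q_k+\frac{1}{2\alpha}\Bigl(\frac{c\delta}{(1-\delta)^2}-1\Bigr)\norm{E^{(k)}}^2
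\]
up to an additive constant. The second term serves to restore descent at every single step. Summing first makes that term unnecessary, together with the parameter $c$.
\end{remark}

\section{Analytical examples}\label{sec:examples}

The following examples clarify the scope of the theorem and play no part in its proof.

\subsection{The role of the eigengap}

The eigengap hypothesis, whose removal is left open in \cite[Remark 3.1]{su}, cannot simply be deleted. Take $n=2$, $p=m=1$, $f\equiv0$, $W_1=W:=\mathrm{diag}(1,-1)$, and $b_1=0$. Let $\beta,\eta,\tau>0$ and $\delta\in(0,1)$ be arbitrary, and start from
\[
Y^{(0)}=\tfrac12I_2,\qquad\Lambda^{(0)}=tW,\qquad t:=\frac{\tau\beta}{2(2-\delta)}.
\]
Then $P^{(1)}=\frac12(I_2+W)$. Since $A^{(0)}-P^{(1)}$ is a multiple of $W$, we get $Y^{(1)}=Y^{(0)}$ and $\Lambda^{(1)}=((1-\delta)t-\tau\beta/2)W=-tW$. By symmetry, $(P^{(k)},Y^{(k)},\Lambda^{(k)})$ has period two. Every $X^{(k)}$ violates the constraint by $1$, whereas the feasibility bound of Theorem \ref{thm:main} would be $\delta/(2-\delta)<1$. The eigengap here is the positive constant $\tau(1-\delta)/(2-\delta)$. Thus even a uniform gap does not suffice without a condition such as (A5) that relates it to $\tau$.

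\subsection{The role of the damping parameter}

The bounds in Theorem \ref{thm:main} should not be read as $\mathcal{O}(\delta)$ for fixed $\beta$ and $\eta$, because $\tau$ must shrink with $\delta$. Indeed, (A5) gives $\alpha=\theta\delta/(2-\delta)<\delta/\eta$. For $f(Y)=\inner{C,Y}$ with $C\in\Sym^n$ and $\proj C\ne0$, equations \eqref{eq:Rstar} and \eqref{eq:Ystar} show that any run satisfying Assumption \ref{asp} has
\[
\frac{\delta}{\tau\beta}\norm{\Lambda^\star}=\norm{R^\star}\ge\frac{\norm{\proj C}}{\beta+\delta/\eta}.
\]
The right-hand side does not tend to zero with $\delta$. By Remark \ref{rem:weaker}, the same applies under the hypotheses of \cite{su}.

\section{Conclusions}\label{sec:conclusions}

The convergence theorem for DASSP follows from primal descent, one linear recursion for the multiplier error, and the coercivity of a quadratic penalty function. No monotone surrogate sequence is required. Like the original proof, ours needs $\delta>0$. It does not cover the undamped iteration used in most of the experiments of \cite{su}, whose analysis calls for a different way to control the multiplier.

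\end{document}
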